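# Principal Component Analysis is Bayes-optimal for the Gaussian Hopfield model sampled in one state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inference of the couplings of a Hopfield model with $N$ spins and $p=\gamma N$ Gaussian patterns, from $B=\alpha N$ configurations drawn in a single state. We prove that a form of Principal Component Analysis (PCA) reaches the minimal mean square error as $N\to\infty$. This holds for attractive patterns at every load, temperature and $\alpha$, and for repulsive patterns of strength below $1/\gamma$. The procedure diagonalizes a corrected correlation matrix and weights each component using its out-of-sample variance. It needs the load and the temperature, but not the fields. We assume that the selection of the state carries Fisher information $O(N)$ on the patterns, and that the state satisfies a clustering condition. An arbitrarily weak pinning field enforces clustering at any temperature, so weakly pinned spin-glass and metastable states are covered. We also compute the limiting error. It depends on the state only through the limiting histogram of its magnetizations.

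## I. Introduction

Interactions between binary variables are often inferred from their correlations by mean-field inversion or by PCA. These methods are fast, but they are usually regarded as approximations to a Bayesian calculation that cannot be carried out. One would like to know how much they lose, especially when the number of samples is comparable to the number of variables and the interactions are strong.

Cocco, Monasson and Sessak [1] related PCA to inference in the Hopfield model. For a small number of weak patterns they expanded the likelihood and found, at lowest order, the principal components of the correlation matrix with weights $1-1/\lambda$. Their expansion parameter is proportional to $p/N$, so it gives no control at extensive load. They closed by asking how inference is affected when ergodicity is broken and all the data come from one state.

Later work has treated parts of this problem. Replica calculations give learning curves in the high-temperature phase for estimators that treat each spin separately [2,3]. Mean-field inversion inside states has been tested numerically [4,5], and inference from one state has been studied on sparse networks [6]. Rigorous algorithms, including some for metastable samples, come with bounds on the number of samples but not with the exact error [7,8]. For Gaussian data with a rotation-invariant prior, symmetry implies that the best estimator keeps the sample eigenvectors, and its eigenvalues are known [9,10]. Binary data in a magnetized state have no such symmetry.

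We show that, inside one state, a suitable PCA loses nothing. It is asymptotically equal to the posterior mean of the couplings, for Gaussian attractive patterns at any load and temperature. The estimator is an explicit correction of the formula of [1]. We also answer the closing question of [1] for this model: the choice of the state affects the minimal error only through the histogram of the magnetizations. The precise meaning of a state is given in Section II A.

The posterior over the patterns need not be log-concave, and we never evaluate it. Nor do we use the recent solutions of the direct problem [11]. The proof has two parts.

1. We prove the linear-response formula for the correlations inside a state. This formula is known from cavity arguments [12], and its analogue for the Sherrington–Kirkpatrick model was proved at high temperature in [13]. Our argument adapts the conditional linearity of random projections found by Hall and Li [14].
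2. The formula implies that the partition function is nearly stationary under a group of rotations adapted to the magnetizations. Integration by parts along this group gives Ward identities of a kind familiar from matrix integrals [15]. One side of the second identity has a definite sign, and this forces the posterior mean to be a function of a single observable matrix.

Section II contains the definitions and results, and is enough for applying the method. Section III derives the linear-response formula. Optimality is proved in Section IV, and the minimal error is computed in Section V. Section VI discusses what remains open. The Appendix shows how states are obtained at any temperature.

## II. Definitions and main results

For $N\times N$ matrices we write $\tau=\frac1N\operatorname{tr}$ and $\|Y\|_q=\tau(|Y|^q)^{1/q}$. The operator norm is $\|Y\|$. Elsewhere $|\cdot|$ is the Euclidean or Frobenius norm. Constants $K$ may change from line to line.

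### A. Hopfield model sampled in one state

The patterns are the columns of an $N\times p$ matrix $\xi$ of independent standard Gaussian variables. The couplings are

$$J=\frac\beta N\,\xi\xi^T .\tag{1}$$

The ratios $\gamma=p/N$ and $\alpha=B/N$ tend to positive finite limits, denoted by the same letters. For $\beta>0$ the patterns are attractive and $\beta$ is the inverse temperature. For $\beta<0$ they are repulsive. Throughout,

$$\beta\neq0,\qquad \beta>-1/\gamma .\tag{2}$$

Recall that $\|J\|\to|\beta|(1+\sqrt\gamma)^2$ in every $L^q$.

A state is selected by a random label $\omega$, which may depend on the patterns. Its conditional density $\ell(\omega|\xi)$ is positive and continuously differentiable in $\xi$. The label specifies fields $h\in\mathbb R^N$ and a cue $\eta\in[-1,1]^N$. Given $(\xi,\omega)$, the data $\sigma^1,\dots,\sigma^B\in\{\pm1\}^N$ are drawn independently from

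$$\nu(\sigma)\propto\exp\Big[\tfrac12\sigma^TJ\sigma+h\cdot\sigma+N\varphi(\eta\cdot\sigma/N)\Big].\tag{3}$$

Here $\varphi$ is a fixed $C^2$ function. It may be zero, or it may confine the sampling to a neighbourhood of the cue. We write $\langle\cdot\rangle$ for averages over $\nu$, and set

$$m=\langle\sigma\rangle,\quad x=\sigma-m,\quad C=\langle xx^T\rangle,\quad \chi_i=1-m_i^2,\quad \chi=\tau(C).$$

We speak of *sampling in one state* when the following conditions hold.

**(H1) Selection.** $\mathbb E|\nabla_\xi\log\ell|^2=O(N)$ and $\mathbb E|h|^2=O(N)$.

**(H2) Clustering.**

- (a) The sum of the $\lceil\delta N\rceil$ largest eigenvalues of $C$, divided by $N$, tends to zero in probability as $N\to\infty$ and then $\delta\to0$.
- (b) $\sup_{\|T\|\le1}\frac1N\langle|x^TTx-\operatorname{tr}TC|\rangle\to0$ in probability.

Condition (H2) says that the fluctuations do not condense in a few directions, and that intensive two-spin observables do not fluctuate. The next statement shows that both conditions can be met at every temperature.

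**Proposition 1.**

*(i) The first bound in (H1) holds if $\omega$ is independent of $\xi$. It also holds if $\omega$ is any function, with $e^{O(N)}$ possible values, of a noisy copy $\xi+s\xi'$. Here $\xi'$ is an independent copy of $\xi$, and $s>0$ is fixed.*

*(ii) Start from a label satisfying (H1), with measure $\nu_0$, and fix any $\theta>0$. Draw $\sigma^0$ from $\nu_0$, $t$ uniformly in $[0,\theta]$, and a standard Gaussian vector $z$. Add the pinning field $y=t\sigma^0+\sqrt t\,z$ to $h$, and add $(t,y)$ to the label. Then (H1) and (H2) hold.*

The pinned measures are those of stochastic localization [16]. Their average over $y$ is $\nu_0$, so they decompose $\nu_0$, and the field is as weak as desired. If $\nu_0$ is the Gibbs measure, we obtain a state chosen with its equilibrium weight. With a cue we can instead sample near a noisy pattern, or near any local minimum of the energy built from the noisy copy.

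### B. Optimal inference

Define the Onsager coefficient

$$\kappa(\chi)=\frac{\beta\gamma}{\max(1-\beta\chi,\,c_*)},\qquad c_*=\frac{\gamma}{2(1+\sqrt\gamma)^2}.\tag{4}$$

We will see that the cutoff $c_*$ is inactive with high probability. The estimator has two small parameters, a floor $\delta$ on the variances and a bin width $\epsilon$.

1. Set aside $\lfloor\sqrt N\rfloor$ configurations. Let $\hat m$ and $S$ be the empirical mean and covariance of the others. Let $S'$ be the average of $(\sigma-\hat m)(\sigma-\hat m)^T$ over those set aside.

2. Put $\hat\chi_i=\max(S_{ii},\delta)$ and $\hat\kappa=\kappa(\tau(S))$. Let $\hat\Delta$ be diagonal with entries $\hat\chi_i/(1+\hat\kappa\hat\chi_i)$. Diagonalize
$$M=\hat\Delta^{-1/2}\Big(S-\frac1{\alpha\beta}\Big)\hat\Delta^{-1/2}.\tag{5}$$

3. Draw $u$ uniformly in $[0,1]$ and put $\lambda_j=(j+u)\epsilon$. For $|j|\le\epsilon^{-2}$, let $P_j$ be the spectral projector of $M$ on $[\lambda_j,\lambda_{j+1})$. Empty bins are ignored. The out-of-sample variance of bin $j$ is
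$$c_j=\operatorname{tr}\big(P_j\hat\Delta^{-1/2}S'\hat\Delta^{-1/2}\big)\big/\operatorname{tr}P_j .$$

4. Define the weights
$$f_j=\frac{c_j-1-\gamma/\alpha}{\lambda_j}\ \text{ if }|\lambda_j|\ge\sqrt\epsilon,\qquad f_j=\frac{\gamma\,(1-\beta\tau(\hat\Delta))}{\alpha+\gamma}\ \text{ otherwise}.\tag{6}$$

5. Form
$$J^\circ=\hat\Delta^{-1/2}\Big(\sum_jf_jP_j\Big)\hat\Delta^{-1/2}.\tag{7}$$
The estimator $\hat J$ is $J^\circ$ with its eigenvalues clipped at $\pm2|\beta|(1+\sqrt\gamma)^2$.

The cost is $O(N^3)$ arithmetic operations. Neither $\omega$ nor $\varphi$ is used. We compare $\hat J$ with the posterior mean of an observer who does know them,

$$\bar J=\mathbb E[J\mid\omega,\sigma^1,\dots,\sigma^B],\qquad \mathrm{mmse}_N=\mathbb E\|J-\bar J\|_2^2 .$$

No estimator has a smaller error than $\mathrm{mmse}_N$. With this normalization, the prior mean has error $\beta^2\gamma$ in the limit.

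**Theorem 1.** *Under (2), (H1) and (H2),*

$$\lim_{\epsilon\to0}\ \limsup_{\delta\to0}\ \limsup_{N\to\infty}\ \mathbb E\|\hat J-\bar J\|_2^2=0 .$$

*Hence $\mathbb E\|\hat J-J\|_2^2-\mathrm{mmse}_N$ tends to zero in the same limit.*

To compare with [1], formally set $\hat\kappa=0$, $\delta=0$ and $\alpha=\infty$. Then $M$ is the usual correlation matrix, $c_j$ becomes $\lambda_j$, and (6) becomes $1-1/\lambda_j$. The exact answer therefore needs three corrections: the Onsager term, the shifts $1/(\alpha\beta)$ and $\gamma/\alpha$ due to the prior, and the use of out-of-sample variances. Estimating such variances by splitting the data is a known device in covariance estimation [17].

### C. Quality of the inference vs. choice of the state

The limiting error is expressed with free random variables [18]. Let $\varrho$ be a law on $(0,1]$ with mean $\chi$. Take three freely independent operators:

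- $\mathsf d$, with the law of $v/(1+\kappa(\chi)v)$ for $v\sim\varrho$;
- $\mathsf j$, with the limiting spectral law of (1);
- $\mathsf s$, with the Marchenko–Pastur law of mean $1$ and variance $1/\alpha$.

When $\mathsf d^{-1}-\mathsf j$ is positive and injective, call its inverse $\mathsf c$ and set

$$\mathsf M=\mathsf d^{-1/2}\Big(\mathsf c^{1/2}\mathsf s\,\mathsf c^{1/2}-\frac1{\alpha\beta}\Big)\mathsf d^{-1/2},\qquad \mathsf a=\mathsf d^{1/2}\,\mathsf j\,\mathsf d^{1/2}.$$

Let $E[\mathsf a|\mathsf M]$ be the orthogonal projection of $\mathsf a$ on the functions of $\mathsf M$, and define

$$\mathcal E(\varrho)=\big\|\mathsf j-\mathsf d^{-1/2}E[\mathsf a|\mathsf M]\,\mathsf d^{-1/2}\big\|_2^2 .\tag{8}$$

**Theorem 2.** *Assume (2), (H1) and (H2). Suppose that the histogram of the $\chi_i$ converges in law to a possibly random measure $\varrho$, as it always does along subsequences. Then (8) is almost surely well defined, and $\mathrm{mmse}_N\to\mathbb E\,\mathcal E(\varrho)$.*

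At given $\alpha,\beta,\gamma$, two states with the same histogram thus lead to the same minimal error. It does not matter whether the magnetizations come from external fields, from an equilibrium spin-glass state or from confinement near a metastable configuration.

## III. Correlations inside one state

Let $\kappa=\kappa(\chi)$, and let $\Delta$ be diagonal with entries $\chi_i/(1+\kappa\chi_i)$. By (2) and (4), $K^{-1}\chi_i\le\Delta_{ii}\le K\chi_i$.

**Proposition 2.** *Under (2), (H1) and (H2),*

$$\|C-\Delta-\Delta JC\|_1\to0\quad\text{in every }L^q .\tag{9}$$

*Moreover, the fraction of sites with $\chi_i<\delta$ tends to zero in probability as $N\to\infty$ and then $\delta\to0$.*

We write $o_P$ for convergence in probability. Note that (H2a) gives $\|C\|=o_P(N)$, hence $\operatorname{tr}C^2=o_P(N^2)$.

### A. Integration by parts

Put $U=\nabla_\xi\log\ell$. Given $\omega$ and $k$ samples, the logarithm of the posterior density $\pi$ of $\xi$ has gradient

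$$s=-\xi+U+\frac\beta N\sum_{b\le k}\big(\sigma^b\sigma^{bT}-\langle\sigma\sigma^T\rangle\big)\xi .\tag{10}$$

Let $X(\xi)$ be a smooth vector field that grows at most polynomially, together with its derivatives. It may depend on $\omega$ and the samples. By (H1), both $\pi X$ and its divergence are integrable. Therefore

$$\mathbb E\big[\operatorname{div}X+X\cdot s\ \big|\ \omega,\sigma^1,\dots,\sigma^k\big]=0 .\tag{11}$$

### B. The Onsager coefficient

**Lemma 1.** *With probability tending to one, $1-\beta\chi\ge c_*$. Also, $\beta\tau(JC)=\kappa-\beta\gamma+o_P(1)$.*

*Proof.* Take $k=2$ and put

$$d=\sigma^1-\sigma^2,\quad r=\frac{|d|^2}{2N},\quad Q=\frac{|\xi^Td|^2}{N^2},\quad Y=2\gamma r-(1-\beta r)Q .$$

Note that $d\cdot\sigma^1=-d\cdot\sigma^2=Nr$. Apply (11) to $X=N^{-2}\tanh(Y)\,dd^T\xi$. The derivative of $\tanh Y$ contributes $O(Q/N)$ to the divergence. We obtain

$$\mathbb E[Y\tanh Y]=-N^{-2}\,\mathbb E\big[\tanh(Y)\,d^TU'\xi^Td\big]+O(1/N),$$

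where $U'=U-\frac{2\beta}N\langle\sigma\sigma^T\rangle\xi$.

The matrix $U'$ depends only on $(\xi,\omega)$, and $\mathbb E|U'|^2=O(N)$. We also have $\langle|U'^Td|^2\rangle\le2\|C\|\,|U'|^2$ and $|\xi^Td|\le2\sqrt N\|\xi\|$. The right-hand side is thus at most $KN^{-1}(\mathbb E[\|\xi\|^2\|C\|])^{1/2}+O(1/N)$, which tends to zero. So $Y=o_P(1)$.

By (H2), $r=\chi+o_P(1)$ and $\beta Q=2\tau(JC)+o_P(1)$. Hence

$$(1-\beta\chi)\,\tau(JC)=\beta\gamma\chi+o_P(1).\tag{12}$$

If $1-\beta\chi<c_*$, then $\beta\chi>1/2$, and the left side is at most $c_*\|J\|\chi=\frac12\beta\gamma\chi+o_P(1)$. This event therefore has vanishing probability. Outside it, (12) gives $\tau(JC)=\kappa\chi+o_P(1)$, and $\beta\kappa\chi=\kappa-\beta\gamma$. ∎

### C. Large overlaps are rare

**Lemma 2.** *Let $T$ be a random matrix of tight norm. Let $\sigma,\sigma^*$ be drawn from $\nu$, independently of each other and of $T$ given $(\xi,\omega)$. For $\epsilon>0$, put $w(\sigma)=\nu\{\sigma^*:|x^TTx^*|>\epsilon N\}$. Then $Nw(\sigma)\to0$ in probability.*

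*Proof.* We may assume $\|T\|\le1$. Draw $n=\lceil\delta N\rceil$ further samples, and let $P$ project on the span of the vectors $Tx^l$. If $|x^TTx^l|>\epsilon N$ for some $l$, then $x^TPx\ge\epsilon^2N/4$.

By (H2a), for small $\delta$ every projector of rank at most $n$ satisfies $\operatorname{tr}PC\le\epsilon^2N/8$, outside an event of arbitrarily small probability. Outside that event, (H2b) gives $\langle1-(1-w)^n\rangle\to0$ in probability. Hence $nw\to0$ in probability there. ∎

### D. Cavity calculation

**Step 1: removing a site.** Choose a site $i$ uniformly at random, and let $\rho$ denote the other spins. We can write exactly

$$\nu(\rho,\sigma_i)=\nu'(\rho)\,\frac{e^{\sigma_iG(\rho)}}{2\Lambda},\qquad G(\rho)=b(\rho)+g\cdot\rho,\qquad \Lambda=\langle\cosh G\rangle' .\tag{13}$$

Here $g=(J_{ij})_{j\ne i}$, primes refer to the probability measure $\nu'$, and

$$b(\rho)=h_i+\eta_i\,\varphi'\Big(\frac1N\sum_{j\neq i}\eta_j\rho_j\Big)+O(1/N).$$

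Both $\nu'$ and $b$ are determined by the cavity data $\mathcal F'=(i,\omega,(\xi_j)_{j\ne i})$, where $\xi_j$ is row $j$ of $\xi$.

Let $\mathbb P'$ be the law obtained by resampling $\xi_i$ independently. The Gaussian logarithmic Sobolev inequality, applied to $\xi_i$ given $\mathcal F'$, yields

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac1{2N}\,\mathbb E|U|^2=O(1).$$

For every event $F$ we have $\mathbb P(F)\log(1/\mathbb P'(F))\le\mathrm{KL}+\log2$. So a variable that is tight, or tends to zero, under $\mathbb P'$ has the same property under $\mathbb P$. The two laws agree on $\mathcal F'$.

Under $\mathbb P'$ and given $\mathcal F'$, the vector $g$ is centred Gaussian with covariance $\beta J'/N$, where $J'$ is the minor of $J$. In particular $\Lambda$ is tight. Below we work on the event that $\|J'\|$ is bounded by a constant, whose probability tends to one.

**Step 2: the cavity measure.** By (13), $\nu'$ is at most $\Lambda$ times the law of $\rho$ under $\nu$. Its mean $m'$ and covariance $C'$ therefore satisfy

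$$C'\preceq\Lambda\,(C_{jk})_{j,k\ne i},\qquad \sum_{j\ne i}(m'_j-m_j)^2\le\Lambda\|C\|=o_P(N).$$

Thus $C'$ obeys (H2a). Put $x'=\rho-m'$. A bilinear form of bounded norm changes uniformly by $o_P(N)$ when $x$ is replaced by $x'$. By domination, Lemma 2 then holds for $\nu'$ and $x'$.

Set $V=\beta\operatorname{tr}(J'C')/N$. For $\rho$ drawn from $\nu'$, domination and (H2) give

$$\frac\beta N\,x'^TJ'x'-V=o_P(1),\qquad b(\rho)-\langle b\rangle'=o_P(1).\tag{14}$$

These properties of $\nu'$ involve only $\mathcal F'$, so they hold under $\mathbb P'$ as well. Under $\mathbb P$, the same comparison and Lemma 1 give

$$V=\beta\tau(JC)+o_P(1)=\kappa-\beta\gamma+o_P(1).$$

**Step 3: averages on site $i$.** Put $a=\langle G\rangle'$ and $\zeta=g\cdot x'$. The variable $a$ and all the moments $\langle e^{k|\zeta|}\rangle'$ are tight. The difference $G-a-\zeta$ is bounded, and tends to zero by (14).

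Let $\phi(\zeta)$ be $e^{\pm\zeta}$ or $\zeta e^{\pm\zeta}$. Under $\mathbb P'$, the variance of $\langle\phi(\zeta)\rangle'$ given $\mathcal F'$ is at most $K(\operatorname{tr}C'^2)^{1/2}/N=o_P(1)$. Its mean is evaluated using (14). Thus

$$\langle e^{\pm\zeta}\rangle'=e^{V/2}+o_P(1),\qquad \langle\zeta e^{\pm\zeta}\rangle'=\pm Ve^{V/2}+o_P(1).$$

Inserting this in (13), we find, up to $o_P(1)$,

$$m_i=\tanh a,\qquad\langle\zeta\rangle=Vm_i,\qquad\langle\sigma_i\zeta\rangle=V .\tag{15}$$

Since $a$ is tight, the second claim of Proposition 2 follows.

Now define the centred variable $w=\Delta_{ii}^{-1}x_i-(Jx)_i$. We have $(Jx)_i=J_{ii}x_i+\zeta-\langle\zeta\rangle$ and $J_{ii}=\beta\gamma+o_P(1)$. So (15) gives

$$\langle wx_i\rangle=1+o_P(1),\qquad w=\sigma_ie^{-\sigma_ia}\cosh a+V\sigma_i-\zeta+o_P(1)\ \text{ in }L^2(\nu).\tag{16}$$

Let $F$ be a function of $\rho$ with $\langle F^2\rangle\le1$, so that $\langle F^2\rangle'\le\Lambda$. Summing over $\sigma_i$ in (13), we get, uniformly in $F$,

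$$\langle wF\rangle=\Lambda^{-1}\big\langle F\,[\psi_1(\zeta;V)\cosh a+\psi_2(\zeta;V)\sinh a]\big\rangle'+o_P(1),\tag{17}$$

where

$$\psi_1(\zeta;v)=(1+v)\sinh\zeta-\zeta\cosh\zeta,\qquad\psi_2(\zeta;v)=v\cosh\zeta-\zeta\sinh\zeta .$$

For a centred Gaussian $\zeta$ of variance $v$, both functions and their first derivatives in $\zeta$ have mean zero.

**Step 4: the linear part of $\psi$ vanishes.** Let $\psi$ be $\psi_1$ or $\psi_2$. Let $\Pi$ be the projector of $L^2(\nu')$ on the affine functions of $\rho$. Its rank is $N$. We claim that

$$\Pi\,\psi(\zeta;V)=o_P(1)\quad\text{in }L^2(\nu').\tag{18}$$

It is enough to work under $\mathbb P'$. Fix $L$, and let $R_L$ be the spectral projector of $C'$ on $[0,L]$. The Gaussian process $\zeta_L=g\cdot R_Lx'$ has covariance

$$r(\rho,\rho^*)=\frac\beta N\,x'^TR_LJ'R_L\,x'^* .$$

Put $\Psi(\rho)=\psi(\zeta_L;r(\rho,\rho))$. The projector $1-R_L$ has rank at most $N/L$. By (H2a) and (14), $\Psi$ approaches $\psi(\zeta;V)$ in $L^2(\nu')$, in probability, as $N\to\infty$ and then $L\to\infty$. So we only need to treat $\Psi$ at fixed $L$.

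Write $\langle\cdot\rangle'_*$ for the average over $\rho^*$. We have $N\langle r^2\rangle'_*\le KL$, and hence, for every $\epsilon$,

$$N\langle r^4\rangle'_*\le KL\epsilon^2+KN\,\nu'\{\rho^*:|r|>\epsilon\}.$$

By Lemma 2, $N\langle r^4\rangle'_*\to0$ in probability. For any $\epsilon>0$, the set $\mathcal G=\{\rho:N\langle r^4\rangle'_*\le\epsilon^2\}$ therefore has mass $1-o_P(1)$. This set is determined by $\mathcal F'$.

Consider $\mathbb E'[\Psi(\rho)\Psi(\rho^*)|\mathcal F']$ as a function of the covariance $r$, at fixed variances. By Gaussian integration by parts, its derivatives are the expectations of the products of the corresponding derivatives of $\psi$. It therefore vanishes to second order at $r=0$, and is bounded by $Kr^2$.

Let $\mathcal K$ be the operator on $L^2(\nu')$ with this kernel, restricted to $\mathcal G\times\mathcal G$. Then

$$\mathbb E'\big[\|\Pi(1_{\mathcal G}\Psi)\|^2_{L^2(\nu')}\,\big|\,\mathcal F'\big]=\operatorname{tr}(\Pi\mathcal K)\le\sqrt N\,\|\mathcal K\|_{\rm HS}\le K\epsilon .$$

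The part of $\Psi$ outside $\mathcal G$ has mean square at most $K\nu'(\mathcal G^c)$. This proves (18).

**Step 5: collecting the rows.** Let $w^\parallel$ be the projection of $w$ on the affine functions of $\rho$, now in $L^2(\nu)$. By (17) and (18), its norm is $o_P(1)$. By (16), row $i$ of $(\Delta^{-1}-J)C-1$ equals

$$\langle wx\rangle-e_i=\langle w^\parallel x\rangle+o_P(1)\,e_i=C^{1/2}z_i+o_P(1)\,e_i ,$$

where $e_i$ is the coordinate vector and $|z_i|=o_P(1)$ by Bessel's inequality.

The site $i$ was uniform. After setting $o_P(N)$ rows to zero, the matrix is therefore $ZC^{1/2}$ plus a diagonal matrix of norm $o_P(1)$, with $\|Z\|_2=o_P(1)$. Since $\|C^{1/2}\|_2\le1$, its $\|\cdot\|_1$ norm is $o_P(1)$.

Multiplying on the left by $\Delta$ gives $(1-\Delta J)C-\Delta$. By (H2a), the discarded rows of this last matrix also contribute $o_P(1)$. Finally, the norm in (9) is at most $K(1+\|J\|)$, so the convergence holds in every $L^q$. This proves Proposition 2. ∎

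## IV. Symmetries of the posterior and optimal inference

We now prove Theorem 1. Let $\mathcal D$ consist of $\omega$, all the samples and the offset $u$. A bar denotes the conditional expectation given $\mathcal D$. In this section $o(1)$ means convergence to zero in probability as $N\to\infty$ and then $\delta\to0$, at fixed $\epsilon$. Constants $K$ do not depend on $\delta$ or $\epsilon$.

### A. Change of variables

Define

$$\tilde\xi=\hat\Delta^{1/2}\xi,\qquad A=\frac\beta N\tilde\xi\tilde\xi^T=\hat\Delta^{1/2}J\hat\Delta^{1/2},\qquad\Gamma=\hat\Delta^{-1/2}C\hat\Delta^{-1/2}.$$

With probability tending to one, $\mathbb E[\|A\|^2|\mathcal D]\le K$, and so $\|\bar A\|\le K$. We first show that

$$\|\Gamma A-\Gamma+1\|_1\to0\quad\text{in }L^2,\ \text{ as }N\to\infty\text{ and then }\delta\to0.\tag{19}$$

Let $R=C-\Delta-CJ\Delta$, which is the transpose of the matrix in (9). Then

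$$\Gamma A-\Gamma+1=\hat\Delta^{-1/2}\big[(1+CJ)(\hat\Delta-\Delta)-R\big]\hat\Delta^{-1/2}.$$

The term in $R$ vanishes at fixed $\delta$. By Hoeffding's inequality $\max_i|\hat m_i-m_i|\to0$. We may thus replace $\hat\Delta$ by the matrix $\Delta_\delta$ obtained from $\Delta$ by changing $\chi_i$ to $\max(\chi_i,\delta)$.

The difference $\Delta_\delta-\Delta$ lies between $0$ and $\Delta_\delta$, and is supported on the sites with $\chi_i<\delta$. The term coming from $1$ is at most the fraction of these sites. The term coming from $CJ$ is at most

$$K\sqrt\delta\,\|J\|\,\|\Delta_\delta^{-1/2}C\|_1\le K\sqrt\delta\,\|J\|\,\tau(\Delta_\delta^{-1}C)^{1/2}\le K\sqrt\delta\,\|J\|.$$

This proves (19).

Next we rewrite (10), with $k=B$, as

$$s=\alpha\beta\Big(S-\frac1{\alpha\beta}-C+R'\Big)\xi+U,\qquad R'=\frac1B\sum_b\sigma^b\sigma^{bT}-S-mm^T .$$

Here $\|R'\|_1\le KN^{-1/2}(1+|\hat m-m|)$, which tends to zero.

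Apply (11) to the vector field that equals $T\tilde\xi$ in the coordinates $\tilde\xi$. We take $T$ of degree at most one in $A$, with bounded coefficients determined by $\mathcal D$. The term in $U$ is $O(N^{3/2})$ at fixed $\delta$, by (H1). Dividing by $N^2$, we obtain

$$\mathbb E\Big[N^{-2}\operatorname{div}(T\tilde\xi)+\alpha\,\tau\big(T^T(MA-\Gamma A)\big)\,\Big|\,\mathcal D\Big]=o(1).\tag{20}$$

### B. Three Ward identities

**First identity.** Let $T$ be determined by $\mathcal D$, with $\|T\|\le1$. The divergence is $p\operatorname{tr}T$. By (19), (20) and duality,

$$\big\|M\bar A-\bar\Gamma+1+\gamma/\alpha\big\|_1=o(1).\tag{21}$$

Since $\bar\Gamma$ is symmetric, it follows that

$$\|M\bar A-\bar AM\|_1=o(1).\tag{22}$$

**Second identity.** Let $P\le P_j$ and $Q\le P_k$ be projectors determined by $\mathcal D$, with $PQ=0$. Take $T=PAQ-QAP$. This matrix is antisymmetric, so by (19) the term in $\Gamma A$ drops out of (20).

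The field $PAQ\tilde\xi=\frac\beta N(P\tilde\xi)(\tilde\xi^TQ\tilde\xi)$ moves only $P\tilde\xi$, and is linear in it. Its divergence is $\operatorname{tr}P\,\operatorname{tr}(QA)$. Put $F=\sum_jP_j(M-\lambda_j)$, so that $\|F\|\le\epsilon$ and $PM=\lambda_jP+PF$. Then (20) reads

$$\tau(P)\,\tau(Q\bar A)-\tau(Q)\,\tau(P\bar A)=\alpha(\lambda_k-\lambda_j)\,\mathbb E\big[\|PAQ\|_2^2\,\big|\,\mathcal D\big]+e_{PQ}+o(1),\tag{23}$$

where

$$e_{PQ}=\alpha\,\mathbb E\big[\tau(PAQFAP)-\tau(QAPFAQ)\,\big|\,\mathcal D\big].$$

If $P$ and $Q$ run over a family of mutually orthogonal projectors, the Cauchy–Schwarz inequality gives

$$\sum_{P,Q}|e_{PQ}|\le2\alpha\,\mathbb E\big[\|A\|_2\|FA\|_2\,\big|\,\mathcal D\big]\le K\epsilon .\tag{24}$$

We will use only that the first term on the right of (23) is nonnegative when $j\le k$.

**Third identity.** Take $T=P_j(1-A)$. The divergence is

$$p\operatorname{tr}P_j-\operatorname{tr}P_j\operatorname{tr}A-(p+1)\operatorname{tr}(P_jA).$$

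By (19), $\Gamma A(1-A)$ may be replaced by $A$. Also $\tau(A)=\beta\gamma\,\tau(\hat\Delta)+o(1)$, because the entries $J_{ii}$ concentrate. Hence

$$(\alpha+\gamma)\,\tau(P_j\bar A)-\gamma\big(1-\beta\tau(\hat\Delta)\big)\tau(P_j)=\alpha\,\mathbb E\big[\tau(P_jMA(1-A))\,\big|\,\mathcal D\big]+o(1).\tag{25}$$

### C. The posterior mean is a function of $M$

Let $t=\tau(1-\sum_jP_j)$ be the fraction of eigenvalues left outside the bins. The positive matrix $\hat\Delta^{-1/2}S\hat\Delta^{-1/2}$ has normalized trace at most $K$. The entries of $\hat\Delta^{-1}$ are tight, uniformly in $\delta$, by Proposition 2. So $t$ tends to zero in probability in the iterated limit of Theorem 1.

We first remove the off-diagonal blocks of $\bar A$. Restrict the commutator (22) to the eigenvectors of $M$ with eigenvalues in $[-2/\epsilon,2/\epsilon]$. Its operator norm is then at most $K/\epsilon$, so its $\|\cdot\|_2$ norm is $o(1)$.

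Two eigenvalues $\lambda,\lambda'$ are separated by the random grid with probability at most $|\lambda-\lambda'|/\epsilon$. Neither $M$ nor $\bar A$ depends on the offset $u$. Averaging over $u$ and using the Cauchy–Schwarz inequality, we get

$$\sum_{j\ne k}\|P_j\bar AP_k\|_2^2=o(1).\tag{26}$$

It remains to show that the diagonal blocks are nearly scalar. Let $\mu$ be the measure with mass $1/N$ at $(j,a)$ for every eigenvalue $a$ of $P_j\bar AP_j$ on the range of $P_j$.

Split each $P_j$ into spectral projectors of this block, using intervals of length $\epsilon$. The number of resulting projectors is bounded in terms of $\epsilon$. Applying (23) and (24) to all their pairs gives

$$\iint(a-a')_+\,1\{j\le j'\}\,d\mu(j,a)\,d\mu(j',a')\le K\epsilon+o(1).\tag{27}$$

This says that $a$ is nearly a nondecreasing function of $j$. To make it precise, fix a level $v$ and put

$$q_v=(\mu\otimes\mu)\{a>v\ge a',\ j\le j'\}.$$

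The left side of (27) is $\int q_v\,dv$. Let $j_v$ be the least index with $\mu\{a>v,\ j\le j_v\}>\sqrt{q_v}$, or $+\infty$ if there is none. Then

$$\mu\{a>v,\ j<j_v\}\le\sqrt{q_v},\qquad\mu\{a\le v,\ j\ge j_v\}\le\sqrt{q_v}.$$

The second bound holds because this mass, multiplied by $\mu\{a>v,\ j\le j_v\}$, is at most $q_v$.

All values of $a$ lie in $[-K,K]$. Define $g_j=-K+\int_{-K}^K1\{j\ge j_v\}\,dv$. Integrating over $v$,

$$\int|a-g_j|\,d\mu\le2\int_{-K}^K\sqrt{q_v}\,dv\le K'\sqrt\epsilon+o(1).$$

Replacing $g_j$ by the block mean $\bar f_j=\tau(P_j\bar A)/\tau(P_j)$ at most doubles the left side. Together with (26), this gives

$$\Big\|\bar A-\sum_j\bar f_jP_j\Big\|_1\le K(\sqrt\epsilon+t)+o(1).\tag{28}$$

### D. The weights

The configurations set aside are independent of $P_j$ and $\hat\Delta$, given $(\xi,\omega)$. At fixed $\delta$, the law of large numbers for bounded variables gives $c_j\tau(P_j)-\tau(P_j\Gamma)\to0$ in mean. The first term is determined by $\mathcal D$, so conditioning gives

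$$c_j\,\tau(P_j)=\tau(P_j\bar\Gamma)+o(1).$$

Take the trace of (21) against $P_j$. We find

$$\tau(P_j)\,\big|\lambda_j\bar f_j-(c_j-1-\gamma/\alpha)\big|\le K\epsilon\,\tau(P_j)+o(1).$$

For $|\lambda_j|\ge\sqrt\epsilon$ we divide by $|\lambda_j|$. For $|\lambda_j|<\sqrt\epsilon$ we use (25), whose right side is at most $K\sqrt\epsilon\,\tau(P_j)+o(1)$ in absolute value. In both cases the weights (6) satisfy

$$\tau(P_j)\,|f_j-\bar f_j|\le K\sqrt\epsilon\,\tau(P_j)+o(1).$$

Hence (28) also holds with $f_j$ in place of $\bar f_j$.

Finally, $\bar J=\hat\Delta^{-1/2}\bar A\hat\Delta^{-1/2}$ exactly. The entries of $\hat\Delta^{-1}$ are tight. So, in the iterated limit, $J^\circ-\bar J$ is with high probability the sum of a matrix of arbitrarily small relative rank and a matrix of arbitrarily small norm.

The spectrum of $\bar J$ lies in the clipping interval with probability tending to one. By Weyl's inequalities, $J^\circ-\hat J$ then has the same kind of decomposition, and so does $\hat J-\bar J$. Since $\|\hat J-\bar J\|$ has bounded moments, $\mathbb E\|\hat J-\bar J\|_2^2\to0$.

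The last claim of Theorem 1 follows from the orthogonality identity $\mathbb E\|\hat J-J\|_2^2=\mathrm{mmse}_N+\mathbb E\|\hat J-\bar J\|_2^2$. ∎

## V. Calculation of the minimal error

We now prove Theorem 2. By the *joint limit* of symmetric matrices with tight spectra, we mean the limit of the normalized traces of words in their resolvents. Along subsequences these traces converge in law, jointly with the histogram of the $\chi_i$.

Such a limit is realized by self-adjoint operators affiliated with a finite von Neumann algebra [18]. Sums, products and continuous functions pass to the limit, since a matrix with tight spectrum differs from a bounded one by a matrix of small relative rank. Perturbations with vanishing $\|\cdot\|_1$ norm have no effect. We identify every subsequential limit as a function of $\varrho$.

**The matrices $\Delta$, $J$ and $C$.** By Proposition 2, $\varrho$ has no mass at zero.

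Consider a word in $J$ and fixed bounded diagonal matrices. On the set $\{\|\xi\|\le K\sqrt N\}$, its normalized trace is a Lipschitz function of $\xi$ with constant $O(1/N)$. By Gaussian concentration, a deviation of fixed size on this set has probability at most $e^{-cN^2}$ for some $c>0$. The typical value is the free one, by Voiculescu's theorem [18].

A union bound over a net of $e^{O(N)}$ diagonal matrices makes this statement uniform. Hence $\Delta$ and $J$ have free limits $\mathsf d$ and $\mathsf j$, even though $\Delta$ depends on $J$.

By (9), any limit $\mathsf c\ge0$ of $C$ satisfies $(\mathsf d^{-1}-\mathsf j)\mathsf c=1$. So $\mathsf d^{-1}-\mathsf j$ is positive and injective, and $\mathsf c$ is its inverse.

**The sample covariance.** Up to a vanishing error in $\|\cdot\|_1$, we have $S=\frac1B\sum_bx^bx^{bT}$. Given $(\xi,\omega)$, we replace the vectors $x^b$ one at a time by Gaussian vectors of covariance $C$. As in [19], only the concentration of quadratic forms is needed.

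Consider the unnormalized trace of a word in resolvents $(S-z)^{-1}$ and bounded functions of $\Delta$ and $J$. Adding one term $xx^T/B$ to $S$ changes it by a bounded amount. By the Sherman–Morrison formula, the change is a polynomial in two kinds of quantities:

- finitely many forms $x^TTx/B$, with $T$ bounded and independent of $x$;
- the factors $(1+x^T(S_0-z)^{-1}x/B)^{-1}$, where $S_0$ is the sum of the other terms. These are bounded by $|z|/|\operatorname{Im}z|$.

Each form equals $\operatorname{tr}(TC)/B+o_P(1)$, uniformly in $T$. For a true sample this is (H2b). For a Gaussian one it follows from $\operatorname{tr}C^2=o_P(N^2)$.

The $B$ replacements thus change the conditional mean of the normalized trace by $o_P(1)$. Its conditional variance is $O(1/N)$ by the Efron–Stein inequality. For Gaussian samples, $S=C^{1/2}WC^{1/2}$ with $W$ an independent white Wishart matrix. By Voiculescu's theorem, $(\Delta,J,S)$ has the joint limit $(\mathsf d,\mathsf j,\mathsf c^{1/2}\mathsf s\,\mathsf c^{1/2})$.

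**The posterior mean.** As $N\to\infty$ and then $\delta\to0$, the matrices $(\hat\Delta,J,A,M)$ therefore tend to $(\mathsf d,\mathsf j,\mathsf a,\mathsf M)$. Almost surely no grid point is an atom of $\mathsf M$. So the $P_j$ tend to the spectral projectors $\mathsf P_j$ of $\mathsf M$.

The limit of $\tau(P_jA)$ is a bounded measurable function of $(\varrho,u)$. It can be approximated in mean by continuous functions, and the histogram is estimated consistently by the data. Hence $\tau(P_j\bar A)-\tau(P_jA)=o(1)$.

It follows that $\sum_j\bar f_jP_j$ tends to the projection of $\mathsf a$ on the span of the $\mathsf P_j$. As $\epsilon\to0$, this projection tends to $E[\mathsf a|\mathsf M]$ in $\|\cdot\|_2$. By (28), the pair $(J,\bar J)$ has the joint limit

$$\big(\mathsf j,\ \mathsf d^{-1/2}E[\mathsf a|\mathsf M]\,\mathsf d^{-1/2}\big).$$

The operator norms of $J$ and $\bar J$ have bounded moments. Therefore $\mathbb E\|J-\bar J\|_2^2\to\mathbb E\,\mathcal E(\varrho)$. ∎

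## VI. Conclusion

For the Gaussian Hopfield model sampled in one state, the link between PCA and inference found in [1] becomes asymptotically exact after three explicit corrections. This holds at any extensive load, for attractive patterns at any temperature and for repulsive patterns with $|\beta|<1/\gamma$. No other method, whatever its running time, has a smaller limiting mean square error. The state enters this error only through the histogram of its magnetizations.

The results have several limits. At low temperature we verify the clustering condition only after adding an arbitrarily weak pinning field, and we give no rate of convergence. The proof needs all the data to enter the Ward identities through a single matrix $M$. This fails when the samples come from states with different variance profiles $(\chi_i)$, and when extensively many attractive and repulsive patterns coexist in a magnetized state. The best estimator in those two cases should be a function of several noncommuting matrices. Binary patterns and stronger repulsion also remain to be treated.

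## Appendix: Selection of a state

We prove Proposition 1.

**Part (i).** The independent case is immediate. In the second case, discard the values of $\omega$ of probability zero. Then $\ell(\omega|\xi)$ is a Gaussian convolution of an indicator function, so it is smooth and positive, and

$$\nabla_\xi\log\ell=s^{-1}\,\mathbb E[\xi'\,|\,\xi,\omega].$$

By Jensen's inequality, a standard Gaussian vector conditioned on an event of probability $\ell$ has a mean of squared norm at most $2\log(1/\ell)$. The expectation of $\log(1/\ell)$ is the conditional entropy of $\omega$, which is $O(N)$.

**Part (ii).** Let $y_t=t\sigma^0+W_t$, with $W$ a Brownian motion. Let $\mathcal F_t$ be generated by $\xi$, the initial label and the path of $y$ up to time $t$. The conditional law of $\sigma^0$ given $\mathcal F_t$ is the pinned measure $\nu_t\propto e^{y_t\cdot\sigma}\nu_0$. Call its mean $m_t$ and its covariance $C_t$.

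The density of $y_t$ with respect to the law of $W_t$ is $e^{-Nt/2}\langle e^{y_t\cdot\sigma}\rangle_0$. Its logarithm has gradient

$$\frac\beta N\big(\langle\sigma\sigma^T\rangle_t-\langle\sigma\sigma^T\rangle_0\big)\xi ,$$

whose norm is at most $2|\beta|\,\|\xi\|$. Also $\mathbb E|y_t|^2=O(N)$. So (H1) is preserved.

The filtering equation is $dm_t=C_t\,d\tilde W_t$, with $\tilde W$ a Brownian motion [16]. Since $|m_t|^2\le N$,

$$\int_0^\infty\mathbb E\,\tau(C_t^2)\,dt\le1 .\tag{A1}$$

From now on, expectations include the uniform time $t$. Then $\mathbb E\tau(C_t^2)\le1/\theta$, and (H2a) follows from the Cauchy–Schwarz inequality.

For (H2b), put $v=N^{-1/4}$. We first show that

$$\mathbb E\|C_{t+v}-C_t\|_1\to0 .\tag{A2}$$

Let

$$Y=(1+C_t)^{-1/2}(C_{t+v}-C_t)(1+C_t)^{-1/2},\qquad\Phi_t=\tau\log(1+C_t)\in[0,\log2].$$

Since $\mathbb E[C_{t+v}|\mathcal F_t]\preceq C_t$, we have $\mathbb E\tau(Y)\le0$. Therefore

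$$\mathbb E\,\tau\big(Y-\log(1+Y)\big)\le\mathbb E[\Phi_t-\Phi_{t+v}]\le\frac{v\log2}\theta .$$

The inequality $y-\log(1+y)\ge\frac14\min(y^2,|y|)$ now gives $\mathbb E\|Y\|_1\to0$.

Compress $C_{t+v}-C_t$ to the subspace where $C_t\le L$. This part has $\|\cdot\|_1$ norm at most $(1+L)\|Y\|_1$. The remainder has rank at most $2N/L$, so by (A1) its mean $\|\cdot\|_1$ norm is at most $K(L\theta)^{-1/2}$. This proves (A2).

Now choose a symmetric $\mathcal F_t$-measurable matrix $T$ attaining the supremum in (H2b), and put $x^0=\sigma^0-m_t$. The vector

$$w=\frac{y_{t+v}-y_t}v-m_t=x^0+v^{-1/2}z$$

is $\mathcal F_{t+v}$-measurable, and $z$ is an independent standard Gaussian vector. The quantity $w^TTw-v^{-1}\operatorname{tr}T$ differs from $x^{0T}Tx^0$ by $O(\sqrt N/v)=o(N)$ in $L^2$. So $x^{0T}Tx^0$ is within $o(N)$, in $L^2$, of its conditional expectation given $\mathcal F_{t+v}$. That expectation is

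$$\operatorname{tr}(TC_{t+v})+(m_{t+v}-m_t)^TT(m_{t+v}-m_t).$$

By (A1), the second term has mean absolute value at most $Nv/\theta$. By (A2), the first differs from $\operatorname{tr}(TC_t)$ by $o(N)$ in mean. Since $\sigma^0$ has law $\nu_t$ given $\mathcal F_t$, this is (H2b). ∎
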